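\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\F}{\mathbb{F}}

\title{Bounding The Worst-Case Information Loss Of Basis-Invariant Spectral Embeddings And Graph Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal graph embedding should retain as much of its graph as possible. The \textsc{DUGnn} model of Verma and Zhang pursues this goal by giving its encoder spectral features and by training its embedding to reproduce three graph kernels. We ask how many bits these two sources of information can miss on graphs without node attributes. For all large $N$ we construct $2^{\Omega(N^{3/2}/\log^4N)}$ non-isomorphic connected regular graphs, on at most $N$ nodes, that no eigenspace projection network of any depth or width can separate. These networks are the standard model of basis-invariant spectral GNNs. The largest earlier families that we know of have size $2^{N^{1+o(1)}}$. For the Weisfeiler--Lehman, shortest-path and spectral distance kernels, with all spectral filters at once, we determine the order of the worst-case loss. Among graphs with at most $M$ edges, where $1000N\le M\le N^2/\log^3N$, it is $\Theta(M\log(N^2/M))$ bits, a constant fraction of a complete description of the graph. On our regular families, decoding from this information is barely better than returning the empty graph.
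\end{abstract}

\section{Introduction}

Pretrained embeddings are useful because they keep information that later tasks may need. For graphs, Verma and Zhang~\cite{vz19} turned this into a design goal: the graph should be recoverable from its embedding with little loss. Their \textsc{DUGnn} model draws on two sources of information. The encoder receives spectral embeddings, which take it beyond the Weisfeiler--Lehman (WL) test~\cite[Theorems 1 and 2]{vz19}. The decoder asks the pooled embedding to predict the WL, shortest-path and FGSD (spectral distance) kernels, so as to limit what pooling discards.

Neither the kernels nor the usual basis-invariant spectral features identify every graph. Strongly regular graphs with equal parameters already defeat them. However, one indistinguishable pair shows a loss of only one bit. The classical large families show a loss of $N^{1+o(1)}$ bits, out of the roughly $N^2/2$ that describe a graph on $N$ nodes. This leaves room for a strong improvement of the guarantee in~\cite{vz19}: a deep spectral network might determine every graph up to polylogarithmically many bits per node.

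We rule out such an improvement. There are two difficulties. First, we need very many graphs whose spectral filters all have a simple form. We use incidence graphs of orthogonal arrays, and show that these arrays are abundant even when they have few more rows than columns. Second, a deep network turns any difference between nodes into node identifiers, and can then read off the edges. We prevent this by mixing many independent arrays with a Walsh transform. The network then sees only unordered lists of Walsh coefficients, and Parseval's identity leaves few possibilities for these lists.

\textbf{Our contributions}, all for large $N$ and graphs without node attributes, are as follows.
\begin{itemize}
\item Eigenspace projection networks of unlimited depth can lose $\Omega(N^{3/2}/\log^4N)$ bits. At depth one they can lose $\Omega(N^2/\log^2N)$ bits (Theorem~\ref{t:enc}).
\item The kernels of \textsc{DUGnn} together lose $\Theta(M\log(N^2/M))$ bits in the worst case over graphs with at most $M$ edges, for $1000N\le M\le N^2/\log^3N$ (Theorem~\ref{t:dec}).
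\item The bounds of Theorem~\ref{t:enc} also hold for approximate reconstruction (Theorem~\ref{t:rec}).
\end{itemize}
These results limit the kernel supervision and the basis-invariant use of spectral embeddings defined below. They do not limit an encoder that reads sampled Gaussian features or arbitrarily chosen eigenvectors.

\section{Related Work}

\textbf{Spectral Graph Encoders}: F\"urer~\cite{furer} introduced invariants built from the entries of eigenspace projections, and their relation to WL is studied in~\cite{rs,afkv}. Zhang, Zhao and Maron~\cite{zzm} defined the eigenspace projection network (EPNN). They showed that it bounds the standard forms of BasisNet, SPE and networks based on common spectral distances, and that it is strictly weaker than 3-WL. Gai et al.~\cite{gai} characterized its power by homomorphism counts. Hordan et al.~\cite{hordan} showed that it fails on some graphs with simple spectrum. These works ask which pairs are separated, whereas we ask how large an unseparated family can be. The largest earlier examples that we know of are already 3-WL-equivalent. They include families built from CFI gadgets~\cite{cfi} and the prolific constructions of strongly regular graphs~\cite{fdf,muz}, and they have size at most $2^{N^{1+o(1)}}$.

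\textbf{Graph Kernels and Designs}: The three kernels used in~\cite{vz19} come from~\cite{wl,sp,fgsd}. Obtaining cospectral graphs from designs with equal parameters is classical~\cite{bh}. Orthogonal arrays and partial Hadamard matrices have been counted asymptotically when the number $b$ of rows is a large enough power of the number $k$ of columns~\cite{dll,klp}. Davis~\cite{davis} reaches $b\ge Ck^3$, where a binary array holds only $O(b^{4/3})$ bits. We need a cruder count that works for $b$ of order $k\log^2k$. We obtain it by adding a pigeonhole step to two classical operations: the Kronecker sum of difference matrices and their development into arrays~\cite{bb,hss}. Our mixing step is Di\c{t}\u{a}'s generalized tensor product~\cite{dita}, applied to rectangular matrices.

\section{Information Loss of Universal Graph Embeddings}

\textbf{Basic Setup and Notations}: Graphs are simple, with no node attributes and no isolated nodes. Logarithms have base two, and $\ms{\cdot}$ denotes a multiset. Write $\A$ and $\mathbf D$ for the adjacency and degree matrices, and put $\Lap=\mathbf D-\A$ and $\widehat\Lap=\mathbf D^{-1/2}\Lap\mathbf D^{-1/2}$. The \emph{spectral profile} of an ordered pair of nodes is
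\[
\pi(u,v)=\big(f(\mathbf S)_{uv}\;:\;\mathbf S\in\{\A,\Lap,\widehat\Lap\},\ f:\mathbb R\to\mathbb R\big).
\]
It contains the $(u,v)$ entry of every eigenspace projection. It also contains the inner product of $u$ and $v$ in every spectral embedding $\mathbf Uf(\mathbf\Sigma)$, where $\Lap=\mathbf U\mathbf\Sigma\mathbf U^T$. An invariant \emph{loses $t$ bits} if it is constant on at least $2^t$ pairwise non-isomorphic graphs.

\subsection{Spectral Graph Encoder}

Start with a constant colouring $\chi^0$ and put
\[
\chi^{\ell+1}(u)=\Big(\chi^\ell(u),\ \ms{(\pi(u,v),\chi^\ell(v)):v\in V}\Big).
\]
Two graphs are \emph{projection-equivalent at depth $\ell$} if they have the same multiset $\ms{\chi^\ell(u):u\in V}$. This is the refinement EPWL of~\cite{zzm}, run with all three matrices together. An EPNN replaces each refinement step by a learned function and then pools. So an EPNN of depth $\ell$ gives such graphs equal embeddings, whatever its width, precision and weights.

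\begin{theorem}[Information Loss of Basis-Invariant Spectral Encoders]\label{t:enc}
There is a constant $c>0$ such that the following families exist for all large $N$. Each consists of pairwise non-isomorphic connected regular bipartite graphs with a common degree and a common number of nodes, at most $N$.
\begin{enumerate}
\item[(a)] At least $2^{cN^{3/2}/\log^4N}$ graphs that are projection-equivalent at every depth.
\item[(b)] At least $2^{cN^{2}/\log^2N}$ graphs that are projection-equivalent at depth one.
\end{enumerate}
Each family is also kernel-equivalent in the sense of Section~\ref{s:dec}.
\end{theorem}

\noindent\textbf{Remarks}: Part (a) gives a loss of $N^{1/2-o(1)}$ bits per node, although every node attends to every other node and knows all spectral filters exactly. The exponent $2$ in part (b) is optimal, since there are fewer than $2^{N^2}$ graphs. The graphs in (b) have integer adjacency eigenvalues. Thus there are $2^{\Omega(N^2/\log^2N)}$ integral graphs on at most $N$ nodes; see~\cite{aabs} for this counting problem.

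\subsection{Multi-Task Graph Decoder}\label{s:dec}

Call two graphs \emph{kernel-equivalent} if both of the following hold.
\begin{enumerate}
\item[(K1)] They have the same multiset $\ms{(\pi(u,u),\pi(u,v),\pi(v,v)):u,v\in V}$.
\item[(K2)] They have the same colour multiset after every round of WL refinement along edges, with initial colours $\pi(u,u)$ and edge labels $\pi(u,v)$.
\end{enumerate}
Such graphs have equal feature vectors for all three kernels of \textsc{DUGnn}. For the WL kernel this follows from (K2). For the shortest-path kernel it follows from (K1), because the distance from $u$ to $v$ is the least $j$ with $(\A^j)_{uv}>0$. FGSD uses the multiset of the numbers $f(\Lap)_{uu}+f(\Lap)_{vv}-2f(\Lap)_{uv}$, so (K1) covers it for every $f$ and every histogram resolution.

Let $2^{\Lambda(N,M)}$ be the largest number of pairwise non-isomorphic, kernel-equivalent graphs with at most $N$ nodes and at most $M$ edges.

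\begin{theorem}[Tight Information Loss of the Kernel Decoder]\label{t:dec}
For all large $N$ and all integers $M$ with $1000N\le M\le N^2/\log^3N$,
\[
\frac1{300}\,M\log\frac{N^2}{M}\ \le\ \Lambda(N,M)\ \le\ 2M\log\frac{N^2}{M}.
\]
The lower bound is attained by connected bipartite graphs. The upper bound holds for the logarithm of the number of all graphs with at most $N$ nodes and $M$ edges.
\end{theorem}

\noindent\textbf{Remarks}: The unsupervised decoder of~\cite{vz19} fits each kernel entry $\mathcal K^{(k)}_{ij}$ by $\sigma(\mathbf z_i^T\mathbf W_k\mathbf z_j)$. Suppose that some embeddings fit all entries on a dataset to within $\delta$. Give all members of a kernel-equivalent family in that dataset the embedding of one member. All entries are still fitted to within $\delta$. So even a perfect fit is compatible with losing a constant fraction of the graph's description. Adding FGSD kernels with other filters does not change this.

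\subsection{Graph Reconstruction}

The missing bits might concern only a few edges. We show that in Theorem~\ref{t:enc} they do not. The \emph{edit distance} between two graphs of equal order is the least number of node pairs on which they differ, over all bijections. The empty graph is at distance $|E|$ from a graph with edge set $E$.

\begin{theorem}[Limit on Approximate Reconstruction]\label{t:rec}
Fix $\varepsilon\in(0,1)$. With $c>0$ depending on $\varepsilon$, the families of Theorem~\ref{t:enc} can be chosen to have the following property. Put $t=cN^{3/2}/\log^4N$ in case (a) and $t=cN^2/\log^2N$ in case (b). For every list of at most $2^t$ graphs, only an $o(1)$ fraction of the family lies within edit distance $(1-\varepsilon)|E|$ of a graph on the list.
\end{theorem}

\noindent\textbf{Remarks}: Consider a deterministic decoder that receives an embedding which is constant on the family, together with $\lfloor t\rfloor$ arbitrary further bits about the graph. It has at most $2^t$ possible outputs. On almost every member it therefore makes more than $1-\varepsilon$ times as many errors as the empty graph does.

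\section{Discussion}

\textbf{Do the bounds apply to Gaussian initialization?}

They apply when the features $f(\Lap)\mathbf X$ of~\cite[Theorem 1]{vz19} are used only through their limiting inner products, as pair features of an EPNN. Indeed, for a standard Gaussian $\mathbf X$ with $d$ columns, $d^{-1}f(\Lap)\mathbf X\mathbf X^Tf(\Lap)$ tends to $f(\Lap)^2$, whose entries belong to $\pi$. A single sample of $\mathbf X$ also supplies node identifiers, and networks that use these can be universal~\cite{abboud}. Such an encoder can separate our graphs, but the kernel loss does not require it to. The adjacency loss of \textsc{DUGnn} acts before pooling, and we make no claim about it.

\medskip\noindent\textbf{Which bounds are optimal?}

Theorem~\ref{t:dec} is optimal up to a constant factor, and Theorem~\ref{t:enc}(b) up to a factor $O(\log^2N)$. For unlimited depth we have only the trivial upper bound $O(N^2)$. We do not determine whether the exponent $3/2$ is optimal.

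\section{Conclusions}

We have measured two ingredients of universal graph embeddings by the number of bits they can lose. Eigenspace projection networks lose polynomially many bits per node in the worst case, at every depth. Over a wide range of densities, the three kernels of \textsc{DUGnn} lose the largest possible order of bits. A guarantee of near-lossless embedding for all graphs must therefore rest on some other source of information.

\appendix
\section{Array Graphs and Counting Lemmas}

Let $q$ be prime and $k\ge2$. A $b\times k$ matrix $\Y$ over $\F_q$ is an \emph{orthogonal array} if any two distinct columns show every ordered pair of symbols in exactly $b/q^2$ rows. Each column then shows every symbol $b/q$ times.

For an integer $\tau\ge1$, the bipartite graph $G(\Y,\tau)$ has \emph{row nodes} $i\in[b]$ and \emph{symbol nodes} $(j,x,p)\in[k]\times\F_q\times[\tau]$. Node $i$ is adjacent to $(j,x,p)$ when $Y_{ij}=x$. Different matrices give different labelled graphs.

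If $\Y$ is an orthogonal array, we call $G(\Y,\tau)$ an \emph{array graph with parameters} $(b,k,q,\tau)$. Its row nodes have degree $k\tau$ and its symbol nodes have degree $b/q$. The number of common neighbours of $(j,x,p)$ and $(j',x',p')$ is
\begin{equation}\label{e:codeg}
b/q\ \text{ if }(j,x)=(j',x'),\qquad 0\ \text{ if }j=j',\ x\ne x',\qquad b/q^2\ \text{ if }j\ne j'.
\end{equation}
In particular the graph is connected. The \emph{type} $\theta(u,v)$ of a pair consists of the sides of $u$ and $v$ and the three numbers $\I_{uv}$, $\A_{uv}$, $(\A^2)_{uv}$.

\begin{lemma}[Types Determine Spectral Profiles]\label{l:type}
Among array graphs with fixed parameters, $\pi(u,v)$ is a function of $\theta(u,v)$ alone.
\end{lemma}

\noindent\textbf{Proof}: Let $\Pj_0,\Pj_1$ be the diagonal indicator matrices of the row side and the symbol side, and let $\J$ be the all-ones matrix. Summing~\eqref{e:codeg} over the neighbours of a row node gives
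\begin{equation}\label{e:cube}
\A^3=\frac{\tau b}{q}\A+\frac{\tau(k-1)b}{q^2}\,(\Pj_0\J\Pj_1+\Pj_1\J\Pj_0).
\end{equation}
We also have $\A\Pj_i=\Pj_{1-i}\A$, $\A\J=\mathbf D\J$ and $\mathbf D=k\tau\Pj_0+(b/q)\Pj_1$.

Consider the list of matrices $\Pj_i\mathbf Z\Pj_{i'}$ with $i,i'\in\{0,1\}$ and $\mathbf Z\in\{\I,\A,\A^2,\J\}$. By these identities, multiplying a matrix of the list on the left by $\A$, $\Pj_0$ or $\Pj_1$ gives a linear combination of the list. Its coefficients depend only on the parameters.

Each $\mathbf S\in\{\A,\Lap,\widehat\Lap\}$ is a fixed combination of $\A,\Pj_0,\Pj_1$; note that $\widehat\Lap=\I-(k\tau b/q)^{-1/2}\A$. Hence every power of $\mathbf S$ is a fixed combination of the list, and its $(u,v)$ entry depends only on $\theta(u,v)$. To compare $f(\mathbf S)$ in two graphs, replace $f$ by a polynomial that agrees with it on both spectra. \qed

\medskip
The \emph{agreement number} of two rows is the number of columns in which they are equal.

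\begin{lemma}[Kernel Equivalence]\label{l:ker}
Two array graphs are kernel-equivalent if they have the same parameters and the same multiset of agreement numbers over ordered pairs of rows.
\end{lemma}

\noindent\textbf{Proof}: The type $\theta(u,u)$, the degree of $u$ and the type of an edge leaving $u$ depend only on the side of $u$ and the parameters. By Lemma~\ref{l:type} and induction, so does the colour of $u$ in every round of (K2).

For (K1) it suffices to compare the multisets of types. The contribution of pairs containing a symbol node is fixed by the degrees and~\eqref{e:codeg}. Two rows with agreement number $a$ have $\tau a$ common neighbours. The $b$ diagonal pairs of rows account for $b$ copies of $a=k$, so the other agreement numbers also coincide as multisets. \qed

\begin{lemma}[Abundance of Orthogonal Arrays]\label{l:oa}
Let $K=q^\ell$ with $\ell\ge1$, let $qK$ divide $b$, and let $2\le k\le K$. The fraction of $b\times k$ matrices over $\F_q$ that are orthogonal arrays is at least $(b+1)^{-(\ell+1)q^3K^2}$.
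\end{lemma}

\noindent\textbf{Proof}: Deleting columns preserves the defining property, so we may assume $k=K$. We use the following consequence of convexity.

\smallskip
\noindent$(*)$ If a fraction $\mu$ of a finite set is divided into at most $T$ classes, then a fraction at least $\mu^q/T^{q-1}$ of all $q$-tuples lies within a single class.
\smallskip

Call an $h\times K$ matrix a \emph{difference matrix} if the difference of any two distinct columns takes every value $h/q$ times. We claim that, if $K=q^\ell$ divides $h$, the fraction of difference matrices is at least
\begin{equation}\label{e:diff}
(h+1)^{-\ell q^2K^2}.
\end{equation}
For $\ell=0$ there is no condition. For $\ell\ge1$, divide the columns into $q$ equal groups indexed by $\gamma\in\F_q$. A \emph{slab} is an $(h/q)\times K$ matrix in which every group is a difference matrix. By induction, slabs form a fraction $\mu\ge(h+1)^{-(\ell-1)qK^2}$ of such matrices.

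Classify slabs by the number of times each difference occurs in each pair of columns. There are at most $(h+1)^{qK^2}$ classes. By $(*)$, the fraction of tuples $(\mathbf Z_\alpha)_{\alpha\in\F_q}$ that consist of slabs from one class is at least~\eqref{e:diff}.

Given such a tuple, add $\alpha\gamma$ to every entry in group $\gamma$ of $\mathbf Z_\alpha$, and stack the $q$ results. This map is injective. Differences within a group are unchanged, so they remain uniform. Now take two columns in groups $\gamma\ne\gamma'$, and let $\nu(x)$ be the common number of occurrences of the difference $x$ in the slabs. In the stacked matrix the difference $y$ occurs
\[
\sum_{\alpha\in\F_q}\nu\big(y-\alpha(\gamma-\gamma')\big)=\sum_{x\in\F_q}\nu(x)=h/q
\]
times. This proves the claim.

Finally put $h=b/q$. Classify the $h\times K$ difference matrices by the number of times each pair of symbols occurs in each pair of columns. There are at most $(b+1)^{q^2K^2}$ classes. By $(*)$ and~\eqref{e:diff}, a fraction at least $(b+1)^{-(\ell+1)q^3K^2}$ of all tuples $(\mathbf Z_\beta)_{\beta\in\F_q}$ lies within one class.

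Add $\beta$ to every entry of $\mathbf Z_\beta$ and stack. This map is again injective. For two distinct columns with common pair counts $\nu(x,x')$, the pair $(y,y')$ now occurs $\sum_\beta\nu(y-\beta,y'-\beta)$ times. This sum counts the rows of $\mathbf Z_0$ with difference $y-y'$, so it equals $h/q=b/q^2$. \qed

\medskip
The next lemma is the usual generating function estimate for partitions into squares.

\begin{lemma}[Multisets with Small Sum of Squares]\label{l:ms}
Fix positive integers $w,z$ and a real $T>0$. At most $2^{9wT^{1/3}}$ sequences of $w$ multisets, each of $z$ integers, have total sum of squares at most $wT$.
\end{lemma}

\noindent\textbf{Proof}: A multiset of known size is determined by the multiplicities of its nonzero elements. So for every $\beta>0$ the number of sequences is at most
\[
e^{\beta wT}\prod_{x\ge1}\big(1-e^{-\beta x^2}\big)^{-2w}.
\]
Expanding the logarithm and bounding the sum over $x$ by an integral gives
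\[
-\sum_{x\ge1}\ln\big(1-e^{-\beta x^2}\big)=\sum_{j\ge1}\frac1j\sum_{x\ge1}e^{-\beta jx^2}\le\frac{\sqrt\pi\,\zeta(3/2)}{2\sqrt\beta}<\frac{5}{2\sqrt\beta}.
\]
With $\beta=T^{-2/3}$, the count is at most $e^{6wT^{1/3}}\le2^{9wT^{1/3}}$. \qed

\section{Proof of Theorem 1}

Here $q=2$, and we write the symbols as $\pm1$. A sign matrix is an orthogonal array exactly when its columns have sum zero and are pairwise orthogonal. Two rows with inner product $x$ have $\tau(k+x)/2$ common neighbours.

Fix $\eta\in\{1/2,1/4,1/8,\dots\}$. Implied constants may depend on $\eta$. Let $n$ be a large power of four. Let $\rho$ be the least power of two with $\rho\ge64\eta^{-1}\log^2n$, and put $r=\rho n$. For large $n$,
\[
8(\log n+1)\,n^2\log(r+1)\le32n^2\log^2n\le\eta rn/2 .
\]
By Lemma~\ref{l:oa}, the set $\mathcal O$ of $r\times n$ orthogonal arrays therefore satisfies
\begin{equation}\label{e:O}
|\mathcal O|\ge2^{(1-\eta/2)rn}.
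\end{equation}
For each part of the theorem we encode graphs by $m$ signs, and find $2^{(1-\eta)m}$ sign strings that give equivalent graphs.

\medskip\noindent\textbf{Proof Part I (mixing the arrays)}: Put $s=(32\rho/\eta)^3n$, a power of two. Let $\Gamma$ be the space $\F_2^{1+\log s}$, which has $2s$ elements. Fix a set $\Omega$ of $s$ nonzero elements of $\Gamma$. A tuple $(\B_\omega)_{\omega\in\Omega}\in\mathcal O^s$ consists of $m=srn$ signs. From it define
\begin{equation}\label{e:mix}
Y_{(a,\gamma),(\omega,j)}=(-1)^{\omega\cdot\gamma}\,\B_\omega[a,j],\qquad (a,\gamma)\in[r]\times\Gamma,\quad(\omega,j)\in\Omega\times[n].
\end{equation}
This matrix has $b=2rs$ rows and $k=sn$ columns. Summing over $\gamma$ shows that every column has sum zero and that columns with different $\omega$ are orthogonal. Distinct columns with the same $\omega$ are orthogonal because $\B_\omega\in\mathcal O$. So $\Y$ is an orthogonal array. With $\tau=\rho$, the graph $G(\Y,\tau)$ has $2b$ nodes and is $(b/2)$-regular.

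The inner product of the rows $(a,\gamma)$ and $(a',\gamma')$ is $F_{aa'}(\gamma+\gamma')$, where
\[
F_{aa'}(\delta)=\sum_{\omega\in\Omega}(-1)^{\omega\cdot\delta}\,(\B_\omega\B_\omega^T)_{aa'} .
\]
Define the \emph{table} of the tuple to be the sequence of $r^2$ multisets
\[
\mathcal T_{aa'}=\ms{F_{aa'}(\delta):\delta\in\Gamma},\qquad a,a'\in[r].
\]

\medskip\noindent\textbf{Proof Part II (every depth sees only the table)}: Let $V_0$ be the set of symbol nodes, and let $V_a=\{a\}\times\Gamma$ for $a\in[r]$. We claim that, for $0\le a,a'\le r$ and $u\in V_a$, the multiset $\ms{\theta(u,v):v\in V_{a'}}$ depends only on $a$, $a'$ and the table. There are four cases.
\begin{itemize}
\item Let $a,a'\ge1$. As $v$ ranges over $V_{a'}$, its inner product with $u$ ranges over $\mathcal T_{aa'}$. If $a=a'$, the pair $(u,u)$ accounts for one copy of the value $k$.
\item Let $a\ge1$ and $a'=0$. Then $u$ is adjacent to half of $V_0$.
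\item Let $a=0$ and $a'\ge1$. Then $u$ is adjacent to half of $V_{a'}$, because $\omega\ne0$ in~\eqref{e:mix}.
\item Let $a=a'=0$. Then the multiset is given by~\eqref{e:codeg}.
\end{itemize}
By Lemma~\ref{l:type}, the claim also holds with $\pi$ in place of $\theta$. Induction on $\ell$ now shows that $\chi^\ell$ is constant on each $V_a$, with a value determined by $a$ and the table. Thus tuples with equal tables give graphs that are projection-equivalent at every depth. The table also determines the multiset of agreement numbers, so these graphs are kernel-equivalent by Lemma~\ref{l:ker}.

\medskip\noindent\textbf{Proof Part III (there are few tables)}: Since $\Y^T\Y=b\I$, the squared entries of $\Y\Y^T$ sum to $kb^2$. Each triple $(a,a',\delta)$ corresponds to $2s$ of these entries. Hence
\[
\sum_{a,a',\delta}F_{aa'}(\delta)^2=\frac{kb^2}{2s}=r^2\cdot2s^2n .
\]
By Lemma~\ref{l:ms}, the logarithm of the number of tables is at most
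\[
9r^2(2s^2n)^{1/3}\le12\rho\,(n/s)^{1/3}\cdot srn=\frac{12}{32}\eta m\le\frac{\eta m}2 .
\]
By~\eqref{e:O} there are at least $2^{(1-\eta/2)m}$ tuples. So at least $2^{(1-\eta)m}$ of them share a table.

The number of nodes is $2b=4(32/\eta)^3\rho^4n^2$. Choose the largest $n$ for which this is at most $N$. Replacing $n$ by $4n$ changes $b$ by a bounded factor. Therefore $b=\Theta(N)$, $\rho=\Theta(\log^2N)$ and $n=\Theta(\sqrt N/\log^4N)$, and
\[
m=bn/2=\Theta(N^{3/2}/\log^4N).
\]
Distinct tuples give distinct labelled graphs, and an isomorphism class contains at most $N!$ of them. Keeping one graph from each class leaves at least $2^{(1-\eta)m}/N!$ graphs. Since $\log N!=o(m)$, taking $\eta=1/2$ proves (a).

\medskip\noindent\textbf{Proof Part IV (depth one)}: Now use $\Y\in\mathcal O$ directly, with $b=r$, $k=n$, $\tau=\rho/2$ and $m=rn$. Again $G(\Y,\tau)$ has $2b$ nodes and is $(b/2)$-regular.

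For each row, record the multiset of its inner products with all rows. The total sum of squares is $nr^2$. By Lemma~\ref{l:ms}, the logarithm of the number of records is at most $9r(nr)^{1/3}$, which is at most $\eta m/2$ for large $n$. By~\eqref{e:O}, at least $2^{(1-\eta)m}$ arrays share a record.

By Lemma~\ref{l:type}, the record determines $\chi^1$ on the row nodes, and the parameters determine $\chi^1$ on the symbol nodes. Lemma~\ref{l:ker} gives kernel equivalence. Choose the largest $n$ with $2r\le N$. Then $m=r^2/\rho=\Theta(N^2/\log^2N)$, and dividing by $N!$ as before proves (b). \qed

\medskip
We also verify the remark on eigenvalues. On the span of the two side indicators, $\A$ has eigenvalues $\pm b/2$. On its orthogonal complement, \eqref{e:cube} gives $\A^3=(\tau b/2)\A$. In Part IV the remaining eigenvalues thus lie in $\{0,\pm\rho\sqrt n/2\}$. These are integers because $n$ is a power of four and $\rho$ is even.

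\section{Proof of Theorem 2}

Put $R=N^2/M$, so that $R\ge\log^3N$. A graph without isolated nodes is specified by its edges. Hence the number of graphs under consideration is at most $\sum_{j\le M}\binom{N^2}{j}\le(eR)^M\le R^{2M}$. This is the upper bound.

For the lower bound, put $k=\lfloor M/N\rfloor$, so that $M/(2N)\le k\le N/R$. By Bertrand's postulate there is a prime $q$ with $\frac12R^{1/20}\le q\le R^{1/20}$. For large $N$ we have $\log q\ge(\log R)/21$.

Let $K=q^\ell$ be the least power of $q$ with $K\ge k$. Then $K<qk$, and $qK\le NR^{-9/10}=o(N)$. Let $b$ be the largest multiple of $qK$ not exceeding $N/2$. Then $b\ge N/3$ for large $N$. Every array graph with parameters $(b,k,q,1)$ is connected and bipartite, with $b+kq\le N$ nodes and $bk\le M$ edges.

By Lemma~\ref{l:oa} there are at least $q^{bk}2^{-\Delta}$ orthogonal arrays, where
\[
\Delta=(\ell+1)q^3K^2\log(b+1)\le2q^5k^2\log^2N\le2Nk\,R^{-3/4}\log^2N\le\frac{2Nk}{(\log N)^{1/4}} .
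\]
There are at most $(b^2+1)^{k+1}=2^{o(Nk)}$ multisets of agreement numbers. Keep the arrays with the most common multiset, apply Lemma~\ref{l:ker}, and divide by $N!$. For large $N$ this gives
\[
\Lambda(N,M)\ge\tfrac13Nk\log q-o(Nk)-N\log N\ge\frac{M\log R}{168}-N\log N ,
\]
where all estimates are uniform in $M$.

The function $x\log(N/x)$ increases for $0<x\le N/e$. Applying this to $x=M/N\ge1000$ gives
\[
M\log R\ge1000N\log(N/1000)\ge500N\log N .
\]
Since $1/168-1/500>1/300$, the lower bound follows. \qed

\section{Proof of Theorem 3}

Use either construction from the proof of Theorem~\ref{t:enc}, with a fixed $\eta\le\varepsilon^2/8$. The family has at least $2^{(1-\eta)m}/N!$ members. The rule that builds a graph from $m$ signs makes sense for every $y\in\{\pm1\}^m$, whether or not the arrays are orthogonal. Call the resulting graph $G_y$. It has $b$ nodes on each side and $|E|=b^2/2$ edges.

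The $b^2$ pairs of a row node and a symbol node fall into $m$ cells of equal size $z=b^2/m$, according to the sign that decides their adjacency. Changing that sign complements every pair in its cell and affects no other pair.

Fix a graph $H$ on the same node set and choose $y$ uniformly. The numbers of disagreements between $G_y$ and $H$ in the cells are independent. Each lies in $[0,z]$ and has mean $z/2$, so their sum has mean $|E|$. Hoeffding's inequality says that such a sum is at least $x$ below its mean with probability at most $\exp(-2x^2/(mz^2))$. Taking $x=\varepsilon|E|=\varepsilon mz/2$ gives
\[
\Pr\big[G_y\text{ and }H\text{ differ on at most }(1-\varepsilon)|E|\text{ pairs}\big]\le e^{-\varepsilon^2m/2}\le2^{-\varepsilon^2m/2}.
\]

Choose $c$ small enough that $t\le\varepsilon^2m/8$. The family then has at least $2^t$ members for large $N$. Take a union bound over the listed graphs and their at most $N!$ labellings. At most $2^t\,N!\,2^{(1-\varepsilon^2/2)m}$ strings give a graph within edit distance $(1-\varepsilon)|E|$ of the list. The fraction of the family that is this close is therefore at most
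\[
(N!)^2\,2^{\,t+\eta m-\varepsilon^2m/2}\le(N!)^2\,2^{-\varepsilon^2m/4}.
\]
This tends to zero, because $N\log N=o(m)$ in both constructions. \qed

\end{document}
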